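# NO BOUND FOR THE IMPATIENT: THE SUPPORT IDENTIFIED BY FRANK–WOLFE VARIANTS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strict complementarity, the away-step and pairwise Frank–Wolfe methods identify the support of their limit after finitely many iterations, even for nonconvex objectives. We prove that, with exact line search, this number of iterations has no computable bound and the identified support is undecidable. This holds for rational quadratic programs over a simplex of fixed dimension with only three stationary points, all nondegenerate: two local minimizers and one saddle. The methods may be started at a vertex, at the barycenter, or, with probability arbitrarily close to one, at a uniformly random point. In particular, they can converge to a nondegenerate saddle with probability arbitrarily close to one.

**Key words.** Frank–Wolfe method, support identification, active-set complexity, saddle point, undecidability

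**AMS subject classifications.** 65K05, 90C20, 90C26, 03D35

## 1. Introduction

Frank–Wolfe methods are attractive for minimization over the simplex because their iterations are cheap and their iterates are sparse. Often the support of the limit is all that one needs: once it is known, the computation can be stopped or passed to a faster method on a smaller face. Bomze, Rinaldi, and Rota Bulò [4] proved that convergent runs of the away-step (AFW) and pairwise (PFW) variants find this support in finite time, without convexity, if the limit is strictly complementary. They closed by asking when the identification time can be bounded explicitly. They also suggested that convergence to a saddle should be very unlikely, while noting that the iteration maps are discontinuous, unlike those in most saddle avoidance results.

For strongly convex objectives, identification by AFW goes back to [11], and quantitative results are given in [5, 10]. Identification has since been established for further variants [17]. For nonconvex objectives, the bounds of [5] are either local or expressed through the time after which the decrease per iteration stays small, which is a property of the run rather than of the data. As for saddles, many first-order methods with smooth iteration maps avoid them almost surely [13], although escape may take exponential time [8]. Projected gradient descent can be attracted by a saddle at which strict complementarity fails [16].

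Predicting a run is known to be PSPACE-hard for some simplex pivoting rules [1, 9] and for online gradient descent [6]. Undecidability is known for more general dynamical systems, such as piecewise affine maps [12]. For the classical Frank–Wolfe method, nonconvergent runs on smooth convex problems were constructed in [3].

Here we show that, for exact line search, no general bound on the identification time exists, and that the expectation about saddles is false. For each variant we construct rational quadratic programs $Q_0,Q_1,\dots$ of one fixed dimension. Each has two local minimizers, one saddle, and no other stationary point. All three points are nondegenerate, so the results of [4] apply to every run. Yet from all starting points outside a set of arbitrarily small volume, the run on $Q_n$ converges to the saddle if a fixed counter machine does not halt on input $n$. If the machine halts, the run converges to a minimizer with smaller support, and it needs more iterations to identify that support than the machine needs to halt.

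Consequently, no computable expression in the dimension, the Lipschitz constant, the multipliers, the reduced Hessians, or the bit size of the data bounds the identification time. For AFW we also obtain a single instance on which the identification time $\bar k$ from a random start satisfies $\mathbb E\,g(\bar k)=\infty$ for every computable, nondecreasing, unbounded $g$.

The proof borrows three classical ideas: the coding of a counter machine by one integer [7, 15], the multiplication of time intervals by clocks of different speeds [2], and the simulation of automata by threshold or spiking neurons [14, 15]. The main work is to realize them by greedy descent on one nonsingular quadratic form, in a way that tolerates second-order errors and keeps the direction of negative curvature under control until the machine halts.

Section 2 introduces the problems and section 3 the algorithms. The main results are in section 4, and section 5 gives conclusions. The quadratic form is constructed in Appendix A.

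## 2. Preliminary analysis of the problem

We consider

$$\min_{x\in\Delta} f(x),\qquad f(x)=\tfrac12x^\top Qx,\qquad \Delta=\{x\in\mathbb R^d: e^\top x=1,\ x\ge0\},\tag{2.1}$$

where $Q$ is symmetric and rational and $e$ is the all-ones vector. Every quadratic polynomial agrees with a homogeneous one on the affine hull of $\Delta$. The algorithms depend only on this restriction, so we may use inhomogeneous formulas for $f$.

The multipliers at $x$ are $\ell_i(x)=\nabla f(x)^\top(e_i-x)$. A point is stationary if they are all nonnegative, and then $x_i\ell_i(x)=0$ for all $i$. It is *strictly complementary* if, moreover, $x_i+\ell_i(x)>0$ for all $i$. Its *reduced Hessian* is the restriction of the Hessian to the tangent space of the smallest face containing it.

We call (2.1) a *double well* if it has exactly three stationary points, all strictly complementary and with nonsingular reduced Hessians, of which two are strict local minimizers and the third, the *saddle*, has a reduced Hessian with one negative eigenvalue.

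**LEMMA 2.1.** *Let $f(x)=\frac12\langle x-p,x-p\rangle$ on $\Delta$, where $p$ has full support and $\langle\cdot,\cdot\rangle$ is a nonsingular symmetric form on $e^\perp$ with exactly one negative eigenvalue. Then there are exactly two stationary points besides $p$. They lie on the relative boundary and have $f<0$. If they are strictly complementary, the problem is a double well with saddle $p$.*

*Proof.* Let $p+a$ be stationary, with $a\ne0$. Its multipliers are not all zero, because the form is nonsingular. Hence it lies on the boundary, and $\langle a,a\rangle=-\sum_ip_i\ell_i(p+a)<0$. The tangent space of its face is orthogonal to $a$ with respect to the form, so the reduced Hessian is positive definite.

The cone $\{a:\langle a,a\rangle<0\}$ has two components. Minimizing $f$ over the feasible part of the closure of either one gives a local minimizer inside that component. Suppose that two stationary points $p+a$ and $p+b$ belong to the same component. Stationarity gives $\langle a,b\rangle\ge\max\{\langle a,a\rangle,\langle b,b\rangle\}$. The reverse Cauchy–Schwarz inequality gives $\langle a,b\rangle\le-\sqrt{\langle a,a\rangle\langle b,b\rangle}$, with equality only for parallel vectors. Thus $a=b$. The two local minimizers are isolated stationary points and hence strict. ∎

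We fix a counter machine whose halting problem is undecidable [15]. Its instructions increment a counter, test and decrement a counter, or halt. Let $T(n)\le\infty$ be its running time on input $n$. No computable function bounds all finite values of $T$.

Assign distinct primes to the instructions and the counters, and let $P$ be their product. Code a configuration by the product of the prime of the current instruction, the counter primes raised to the counter contents, and a fixed positive integer $Z$ coprime to $P$. The residue of the code modulo $P$ determines the instruction and the empty counters. Hence there are a set $\mathcal H\subset\mathbb Z_P$ of halting residues and positive rationals $a_r$, $r\notin\mathcal H$, independent of $Z$, such that the successive codes $N_0=N_0(n),N_1,\dots$ satisfy

$$N_l\ge Z,\qquad N_{l+1}=a_rN_l\quad\text{if } r=N_l\bmod P\notin\mathcal H.\tag{2.2}$$

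The first $l$ with $N_l\bmod P\in\mathcal H$ is $T(n)$.

## 3. Frank–Wolfe variants and greedy relaxation

### 3.1. Directions and step size

At a nonstationary point $x$, let $i$ minimize $\nabla_if(x)$ over all indices, and let $j$ maximize $\nabla_jf(x)$ over the support of $x$. Ties are broken by least index; our analysis needs this convention only for PFW. The search directions are as follows.

- **(AFW)** Use $e_i-x$ if $-\ell_i(x)\ge\ell_j(x)$, and $\frac{x_j}{1-x_j}(x-e_j)$ otherwise.
- **(PFW)** Use $x_j(e_i-e_j)$.

The step size is the largest minimizer of $f$ along the direction over $(0,1]$. A run that reaches a stationary point stays there.

For quadratic objectives and both variants, the following facts are proved in [4, Theorems 4.2, 4.3, and 4.7].

- Every accumulation point of a run is stationary.
- A strict local minimizer that is isolated among the stationary points attracts all runs started close enough to it.
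- If a run converges to a strictly complementary point, its support eventually equals the support of that point.

On a double well, either a minimizer is an accumulation point, and then it is the limit, or the saddle is the only accumulation point. Thus every run converges and has a finite *identification time* $\bar k$, the first index from which all iterates have the support of the limit.

### 3.2. Perturbed greedy steps

For a symmetric $m\times m$ matrix $A$ with unit diagonal, put $q(z)=\frac12z^\top Az$ and call $h(z)=-Az$ the residual. A *$\delta$-step* leads from $z$ to any point $z^+$ such that

$$\|z^+-z-h_i(z)e_i\|\le\delta\|z\|^2\qquad\text{for some } i\in\operatorname{Argmax}_j h_j(z).$$

We say that it *relaxes* coordinate $i$. Given a constant $\Omega$, we call $z$ *tame* if

$$\|z\|\le\Omega,\qquad \max_jh_j(z)>0,\qquad \min_jh_j(z)\ge-\tfrac12\max_jh_j(z).$$

**THEOREM 3.1.** *There are a rational symmetric matrix $A$, a constant $\Omega$, and computable rational sequences $z(n)\le-e$ and $\delta_n\in(0,\frac12)$ with the following properties. The matrix $A$ has unit diagonal and entries in $[-1,1]$. It is nonsingular, has exactly one negative eigenvalue, and is strictly copositive, that is, $q(w)>0$ for $0\ne w\ge0$. For every sequence $z_0,z_1,\dots$ of $\delta_n$-steps with $\|z_0-z(n)\|<\delta_n$:*

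(a) *the first $m$ steps relax every coordinate once;*

(b) *if $T(n)=\infty$, all points are tame and converge to $0$;*

(c) *if $T(n)<\infty$, there is $L>\max\{m,T(n)\}$ such that $z_0,\dots,z_{L-1}$ are tame and $q(z_L)<0$.*

The proof is in Appendix A.

## 4. Undecidability results

We say that a run on a double well *simulates $n$* if the following holds. When $T(n)=\infty$, it converges to the saddle. When $T(n)<\infty$, it converges to a local minimizer whose support is strictly contained in that of the saddle, and $\bar k>T(n)$. In this section the coordinates of $x$ are numbered from $0$.

### 4.1. Starting at a vertex

**THEOREM 4.1.** *For each variant there is a computable sequence $(Q_n)$ of rational double wells of one fixed dimension such that the run on $Q_n$ from the vertex $e_0$ simulates $n$.*

*Proof.* Compute a rational $\hat z$ with $\|\hat z-z(n)\|<\delta_n$ such that

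$$A\hat z\ \text{ is not in the span of any $m-1$ columns of }[A\ \ I].\tag{4.1}$$

Then $\hat z<0$ and $\|\hat z\|\le\Omega$. Put $\pi=-\varsigma\hat z>0$, where $\varsigma>0$ is a small rational. We write $h=h(z)$.

*Case 1 (AFW).* Let $x=(x_0,w)$ with $w\in\mathbb R^m$, and set

$$z=w-x_0\pi,\qquad f(x)=q(z).$$

Then $z$ is an affine coordinate system on $\Delta$, in which the vertices are $-\pi,e_1,\dots,e_m$. The point $p$ with $z=0$ has full support, and the run starts at $z=\varsigma\hat z$. The multipliers are

$$\ell_0=\pi^\top h-2q(z),\qquad \ell_i=-h_i-2q(z)\quad(1\le i\le m).$$

Suppose that $z/\varsigma$ is tame and $\|\pi\|_1\le\frac12$. The smallest multiplier is $-\|h\|_\infty-2q(z)$, and it is attained exactly at the maximizers of $h_i$. No multiplier exceeds $\frac12\|h\|_\infty-2q(z)$. Since $\|z\|=O(\|h\|_\infty)$, for small $\varsigma$ the method moves towards such a maximizer $e_i$, with step size

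$$\alpha=\frac{h_i+2q(z)}{(e_i-z)^\top A(e_i-z)}=h_i+O(\|z\|^2)\in(0,1).$$

The new point is $z+h_ie_i+O(\|z\|^2)$. Hence $z/\varsigma$ makes an $O(\varsigma)$-step. Afterwards $w_i>0$, and no variable has left the support.

*Case 2 (PFW).* Let $x=(x_0,u,w)$, in this order, with $u\in\mathbb R^{m+1}$ and $w\in\mathbb R^m$. With the convention $w_{m+1}=h_{m+1}=0$, set

$$v_i=u_i+w_i-3^{-i}\ \ (i\le m+1),\qquad z_i=w_i-\pi_i-\tfrac12v_i\ \ (i\le m),\qquad f=q(z)+\tfrac12v^\top Dv.$$

The pair $(z,v)$ is an affine coordinate system on $\Delta$, and its origin $p$ has full support for small $\varsigma$. We have

$$\partial_{x_0}f=0,\qquad \partial_{u_i}f=(Dv)_i+\tfrac12h_i,\qquad \partial_{w_i}f=(Dv)_i-\tfrac12h_i.\tag{4.2}$$

For $0\le j\le m+1$, let $x^{(j)}\in\Delta$ be the point with $w=0$, $u_i=3^{-i}$ for $i\le j$, and $u_i=0$ for $i>j$. Define the symmetric matrix $D$ by $\varsigma D_{ii}=1$, by $\varsigma D_{il}=1/(10m)$ for $|i-l|\ge2$, and by choosing $D_{j,j+1}$ so that

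$$\partial_{u_j}f(x^{(j)})=0\qquad(1\le j\le m).\tag{4.3}$$

Equation (4.3) also holds for $j=m+1$, since $v=0$ there. We get $|\varsigma D_{j,j+1}|\le1/(20m)+O(\varsigma)$. So for small $\varsigma$ the off-diagonal absolute row sums of $\varsigma D$ are at most $\frac1{10}$, and $D\succeq0.9\,I/\varsigma$.

We claim that PFW moves from $x^{(j)}$ to $x^{(j+1)}$ for $j\le m$. At $x^{(j)}$, the vector $\varsigma Dv$ differs from $v$ by at most $3^{-j-1}/10$ in each entry. Its smallest entry is therefore entry $j+1$, which is negative, by a margin independent of $\varsigma$. If $j<m$, we also have $h_{j+1}\le-3^{-j-1}/4+\|\pi\|_1<0$. Thus $u_{j+1}$ has the smallest partial derivative.

For $i<j$ we have $\varsigma(Dv)_i\le-3^{-j-1}/(10m)$, so $\partial_{u_i}f<0$. By (4.3) and the tie-breaking rule, the away vertex is $e_0$. The objective is strictly convex along the search direction, and its minimizer is $x^{(j+1)}$ by (4.3). This proves the claim. After $m+1$ iterations we have $v=0$ and $z=\varsigma\hat z$.

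Now let $v=0$ and let $z/\varsigma$ be tame. Then $u_i=3^{-i}+O(\varsigma)$. By (4.2), PFW moves mass from $u_i$ to $w_i$, where $i$ is the least maximizer of $h_i$, and exact line search moves the amount $h_i<u_i$. So $v$ stays zero and $z/\varsigma$ makes a $0$-step. Again $w_i>0$ afterwards, and no variable has left the support.

*The stationary points.* In both cases Lemma 2.1 applies, so every stationary point has $f\le0$. Strict copositivity gives constants $c,C>0$ with $q(w+y)\ge c\|w\|^2-C\|y\|^2$ for all $w\ge0$ and all $y$. Hence stationary points satisfy $w=O(\varsigma)$, and in Case 2 also $v=O(\varsigma^{3/2})$. For small $\varsigma$, all their variables other than $w$ are therefore positive. The vector $\ell$ of multipliers of $w$ is $Az-2q(z)e$ in Case 1 and $Az$ in Case 2. In both cases

$$\ell=A(w+\varsigma\hat z)+o(\varsigma).$$

If strict complementarity failed along a sequence $\varsigma\to0$, a limit point $(\bar w,\bar\ell)$ of $(w,\ell)/\varsigma$ would have at most $m-1$ nonzero entries and satisfy $\bar\ell-A\bar w=A\hat z$. This contradicts (4.1). So the problem is a double well for all small $\varsigma$.

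Strict complementarity can be tested by enumerating supports. All other requirements on $\varsigma$, including that the steps above be $\delta_n$-steps, hold when $\varsigma/\delta_n$ is below a constant. A suitable $\varsigma$ is therefore computable from $n$.

*The run.* From the iterate with $z=\varsigma\hat z$ on, $z/\varsigma$ makes $\delta_n$-steps for as long as it is tame. If it ever ceases to be tame, continue the sequence from that point by $0$-steps. Theorem 3.1, applied to this sequence, shows that this can happen only if $T(n)<\infty$, and not before index $L$.

Thus the run converges to $p$ if $T(n)=\infty$. Otherwise, after more than $T(n)$ iterations, it reaches a point with full support and $f<0$. Its limit is then one of the two boundary minimizers, and $\bar k>T(n)$. ∎

The input can also be placed in the starting point.

**THEOREM 4.2.** *For each variant there are a single rational double well and computable rational points $x(n)\in\Delta$ such that the run from $x(n)$ simulates $n$. For AFW, so does every run started in a ball around $x(n)$ in $\Delta$ of computable positive radius.*

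*Proof.* Take the problem $Q_0$ of Theorem 4.1. Let $x(n)$ be the point with $z=\varsigma'z(n)$, and with $v=0$ for PFW. Here $\varsigma'=c'\delta_n$, and $c'$ is so small that all points with $\|z\|\le c'\Omega$ (and $v=0$) lie in the relative interior of $\Delta$. The analysis of steps at tame points used only that $\pi$ and $z$ are small. It therefore applies to $z/\varsigma'$ when $c'$ is small. For AFW it covers every start with $\|z/\varsigma'-z(n)\|<\delta_n$. ∎

### 4.2. Random starting points and identification time

**THEOREM 4.3.** *Fix a variant and a rational $\gamma\in(0,1)$. There are a dimension $d$, a set $\mathcal G\subset\Delta$, and a computable sequence of rational double wells $Q_n$ of dimension $d$ such that every run on $Q_n$ started in $\mathcal G$ simulates $n$. The set $\mathcal G$ contains a vertex and the barycenter, and its relative volume is at least $1-\gamma$.*

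*Proof.* Let $f_n$ be the objective of Theorem 4.1, in $d_0$ variables. Append new variables to reach a dimension $d\ge20d_0/\gamma$. Let $b$ be the sum of the new variables, and let $a$ be the sum of the old ones other than $x_0$. Put $\gamma'=\gamma/(2d)$ and

$$\mathcal G=\{e_0\}\cup\{x\in\Delta: b\ge0.9,\ x_{d-1}\ge\gamma'\}.$$

This set contains the barycenter. For uniform $x$, Markov's inequality gives $\Pr(b<0.9)\le10d_0/d$, and $\Pr(x_{d-1}<\gamma')\le d\gamma'$. So $\mathcal G$ has the required volume.

Compute a bound $C\ge1$ for the moduli of the partial derivatives of $f_n$ on the enlarged simplex, and define

$$f=f_n+\Xi\,b\,(x_0+4a+\tfrac32b),\qquad \Xi=100\,C/\gamma'.$$

Divided by $\Xi$, the partial derivatives of the added term are $b$ for $x_0$, $4b$ for the other old variables, and $x_0+4a+3b$ for the new ones. Everywhere on $\Delta$, the new variables thus have larger partial derivatives of $f$ than $x_0$ has. At stationary points they vanish and have positive multipliers. Hence the problem is a double well with the same stationary points as before, and the run from $e_0$ is unchanged.

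It remains to show that all other runs from $\mathcal G$ reach $e_0$. For $b\ge0.9$, the three scaled derivatives above lie in $[0.9,1]$, $[3.6,4]$, and $[2.8,3.1]$. Their $x$-weighted mean is at least $b(2+b)\ge2.61$.

AFW therefore selects the direction $e_0-x$. The slope at the end of this segment is at most $-\Xi b+2C<0$, so the first iterate is $e_0$.

PFW first moves the old variables to $x_0$, one at a time. These steps leave $b$ unchanged and are full steps, since the slope is negative along the whole segment. It then moves the new variables to $x_0$ in the order of their indices, again by full steps. Before each of these steps $b\ge\gamma'$, so $x_0$ still has the smallest partial derivative. ∎

**COROLLARY 4.4.** *For AFW and PFW with exact line search on rational double wells, the following statements hold.*

(a) *It is undecidable whether the identified support equals a given set, and no computable function of $(Q,x^0)$ bounds $\bar k$. This remains true in a fixed dimension with $x^0$ a fixed vertex or the barycenter. It also remains true for one fixed $Q$ and rational $x^0$.*

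(b) *For no $\gamma>0$ is there a computable function $B$ such that, for all $Q$, a uniformly random start gives $\Pr(\bar k\le B(Q))>\gamma$.*

(c) *For every $\gamma>0$ there is an instance on which a uniformly random start leads to the saddle with probability at least $1-\gamma$.*

(d) *For AFW there is one instance on which a uniformly random start gives $\mathbb E\,g(\bar k)=\infty$ for every computable, nondecreasing, unbounded $g:\mathbb N\to\mathbb N$.*

*Proof.* By Theorems 4.2 and 4.3, a decision procedure as in (a) would decide whether $T(n)<\infty$. A bound as in (a) or (b) would give a computable bound on the finite values of $T$; for (b), note that an event of probability greater than $\gamma$ meets $\mathcal G$. For (c), take $n$ with $T(n)=\infty$.

For (d), the balls of Theorem 4.2 have relative volume at least some computable $V_n>0$. If $\mathbb E\,g(\bar k)\le J$ for an integer $J$, then $g(T(n))\le J/V_n$ whenever $T(n)<\infty$. This again bounds the finite values of $T$ computably. ∎

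## 5. Conclusions

The finite identification theorem of [4] cannot be made effective, even for quadratic objectives with three nondegenerate stationary points and even under random initialization. The obstruction is the time spent near a saddle. A global bound for nonconvex problems must therefore use information about the run, as in [5], exclude our instances by further assumptions, or concern a modified algorithm.

Our results are for exact line search in exact arithmetic, and the instances are large and specially tuned. The Armijo and short-step rules are not covered, and we make no claim about generic $Q$.

## Appendix A. Proof of Theorem 3.1

The greedy steps will organize themselves into sweeps through all coordinates, each of which shrinks the iterate by about a factor $\lambda$. The only choice that matters in a sweep is the order within certain weakly coupled pairs of coordinates. Reversing that order gives the iterate a small kick, so such a pair acts as a spiking neuron. The neurons run a finite automaton, and the integers $N_l$ are stored as time intervals measured by slowly decaying modes. One further pair, the *fuse*, carries the negative curvature. Its own kicks hold it in balance until the automaton halts.

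Throughout, $\beta=19/20$ and $\lambda=\beta^8\approx0.663$.

### A.1. The network

The automaton has a state *halt*, without successor, and states $(g,r,\ell)$ with $g\in\mathbb Z_2$, $r\in\mathbb Z_P\setminus\mathcal H$, and $1\le\ell\le P+2$. On input $0$, the counter $\ell$ increases by one, except that $P+2$ is followed by $3$. On input $1$, the next state is $(g+1,\ell\bmod P,1)$, or *halt* if $\ell\bmod P\in\mathcal H$.

The *neurons* are a *logic neuron* $(\mathsf s,\xi)$ for each state $\mathsf s$ and input $\xi\in\{0,1\}$, and a *sensor* for each pair $(g,r)$. A state $(g,r,\ell)$ with $\ell\ge3$ *listens* to sensor $(g,r)$, and the other states listen to none. We call $((g,r,\ell),1)$ an *event neuron of parity $g$*.

There are three kinds of *registers*:

- a *relay* for each neuron, fed by that neuron;
- a *slow clock* for each $g$, fed by the event neurons of parity $g$;
- a *fast clock* for each $(g,r)$, fed by the event neurons of parity $g+1$.

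Put $c_{ji}=1$ if neuron $i$ feeds register $j$, and $c_{ji}=0$ otherwise.

A *cell* is a pair of coordinates. We write its value as $a=a^+e_++a^-e_-$, where $e_+=(1,1)^\top$ and $e_-=(-1,1)^\top$. The variable is $z=(W,W')$, where $W=(X,U,Y,V)$ and $W'=(X',U',Y',V')$ have the same shape. Block $X$ has a cell for each neuron $i$, a *twin* cell $\bar\imath$ for each neuron, and the fuse. Block $Y$ has a cell for each register and one *master* cell. If $X$ and $Y$ have $d_1$ coordinates together, then $U$ and $V$ have $4d_1$ cells each. This fixes $m$.

We choose positive rationals

$$\tau\gg\eta\gg\nu\gg\varepsilon\gg\varepsilon_0\gg\delta,$$

each sufficiently small in terms of the preceding ones. A constant in $O(\cdot)$ may depend on the machine and on the parameters preceding those displayed. It never depends on $n$ or on time.

Together with $\tau$, fix $\sigma=1-\tau^3$ and a rational $\rho<1$ such that all numbers $\rho_r=\rho^{1+1/a_r}$ are rational and exceed $\sigma$. A suitable power of a rational close to $1$ will do. Fix rationals $\omega_r$ with

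$$\rho/\rho_r<\omega_r<(\rho/\rho_r)^2.\tag{A.1}$$

Together with $\eta$, fix $Z\ge3$ in (2.2) with $\rho^Z\le\eta$. Finally, put $\delta_n=\delta\rho^{3N_0(n)}$.

For a register $j$, let $\rho_j$ be $\rho$, $\rho_r$, or $\sigma$ according as $j$ is a slow clock, a fast clock $(g,r)$, or a relay. Let $\mu_j=\lambda\rho_j$ for clocks and $\mu_j=\nu$ for relays. Define kernels by

$$\sum_{t\ge1}K_j(t)(\lambda\zeta)^t=\begin{cases}\zeta(1-\zeta)^3/(1-\mu_j\zeta)&\text{for a clock},\\ \zeta(1-\zeta)^3&\text{for a relay}.\end{cases}$$

For a clock, $K_j(t)=K_j^*\rho_j^t$ for $t\ge4$, with a rational $K_j^*\ne0$. The relay kernel, written $K$, has the values $\lambda^{-1},-3\lambda^{-2},3\lambda^{-3},-\lambda^{-4}$ at $t=1,\dots,4$ and vanishes afterwards.

The thresholds $\vartheta_i$ and the nonzero input weights $b_{ij}$ are as follows.

- Logic neuron $(\mathsf s,\xi)$ has threshold $99.5+\xi$. It has weight $100/K(3)$ from the relay of each $(\mathsf s',\xi')$ such that input $\xi'$ leads from $\mathsf s'$ to $\mathsf s$. It has weight $(2\xi-1)/K(1)$ from the relay of the sensor to which $\mathsf s$ listens.
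- Sensor $(g,r)$ has threshold $0$. It has weight $\omega_r/K_j^*$ from the slow clock $g$ and weight $-1/K_j^*$ from the fast clock $(g,r)$, where $j$ is the clock in question.
- Twin $\bar\imath$ has threshold $\nu^{-6}$ and weights $b_{\bar\imath j}=b_{ij}$. We set $c_{j\bar\imath}=-c_{ji}$.
- The fuse has weight $1$ from the relay of $(\textit{halt},0)$ and feeds no register.

For neurons and twins put $\varepsilon_i=\varepsilon$ and $\theta_i=\varepsilon\nu^6\vartheta_i$. For the fuse put $\varepsilon_i=-\varepsilon_0$ and $\theta_i=\theta$, where

$$\Lambda=\frac{1+\tau}{\lambda}\in(1.5,1.6),\qquad c_0=\frac{\tau\varepsilon_0}{\lambda},\qquad \theta=\frac{c_0}{2(\Lambda-1)}.$$

### A.2. The matrix

Let $S$ (on $X,Y$) and $M$ (on $W$) act cell by cell, with eigenvectors $e_+$ and $e_-$ and the following eigenvalues.

| cell | $S$ on $e_+$ | $S$ on $e_-$ | $M$ on $e_+$ | $M$ on $e_-$ |
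|---|---|---|---|---|
| neuron, twin | $\lambda-\tau^3$ | $\nu^4$ | $\beta^4-\tau$ | $0$ |
| fuse | $\lambda-\tau^3$ | $1+\tau$ | $\beta^4-\tau$ | $1$ |
| relay | $\lambda$ | $\nu$ | $\beta^4-\tau$ | $0$ |
| clock $j$ | $\lambda$ | $\mu_j$ | $\beta^4-\tau$ | $\beta^4-\tau$ |
| master | $\lambda$ | $\lambda$ | $\beta^4-\tau$ | $\beta^4-\tau$ |
| cell of $U$ or $V$ | | | $\beta^4$ | $0$ |

On $X$ and $Y$ put $\Gamma=(S-M^2)/2$. Its eigenvalues lie in $[\tau/2,\tau]$, except for the values $\nu^4/2$ in $X$ and $\nu/2$ in $Y$.

Let $E$ act on cell $i$ of $X$ as $\left(\begin{smallmatrix}0&0\\ \varepsilon_i&0\end{smallmatrix}\right)$, and put $R=(S-E^\top)(I-E)$. Define maps $C$ from $X$ to $Y$ and $B$ from $Y$ to $X$ by

$$(Cs)_j=\nu^3\sum_ic_{ji}s_i^-\,e_-,\qquad (Cs)_{\rm master}=0,\qquad (By)_i=\nu^3\sum_jb_{ij}y_j^-\,e_-+y_{\rm master}^-\,b_i^0 .$$

The vectors $b_i^0\in\mathbb Q^2$ are determined by a reference solution. Put $h_{*i}=e_+-\theta_ie_-$ and $s_*=(I-E)h_*$. Let $y_*$ have $e_+$-part $\beta^2$ in every cell and $e_-$-part $\tau$ in the master. Determine its other $e_-$-parts, and then the $b_i^0$, from

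$$y_*=\lambda^{-1}Sy_*+(1-\lambda^{-1})Cs_*,\qquad \lambda h_*=Rh_*+(1-\lambda^{-1})By_*.\tag{A.2}$$

This is possible because $\mu_j\neq\lambda$. We get $y_{*j}^-=O(\varepsilon)$ for the registers. Since $(\lambda h_*-Rh_*)_i=\tau^3e_++O(\varepsilon)$, we also get $b_i^0=O(\tau^2)e_++O(\varepsilon)$.

The matrices

$$G=\begin{pmatrix}\Gamma&-B\\-B^\top&\Gamma\end{pmatrix},\qquad G'=\begin{pmatrix}\Gamma&-C^\top\\-C&\Gamma\end{pmatrix}$$

are positive definite. Indeed, after scaling by $\Gamma^{-1/2}$ on both sides, their off-diagonal entries in the basis $e_\pm$ are $O(\tau)+O(\nu^{1/2})+O(\varepsilon)$.

By rational diagonalization and the four-square theorem, $G/2$ is a sum of $4d_1$ matrices $aa^\top$ with $a$ rational. Assign to each of them a cell of $U$, and let $F(X,Y)$ have the value $(a^\top(X,Y))e_-$ in that cell. Define $F'$, with values in $V$, in the same way from $G'$. Then

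$$F^\top F=G,\qquad F'^\top F'=G',\qquad MF=MF'=0,\qquad F,F'=O(\sqrt\tau).$$

With $\tilde U=U-F(X,Y)$ and $\tilde V=V-F'(X,Y)$, define $A$ by

$$\begin{aligned}2q(z)={}&\|W'-MW\|^2+\tilde U^\top(I-M^2)\tilde U+\tilde V^\top(I-M^2)\tilde V\\&+X^\top(I-S+E+E^\top)X+Y^\top(I-S)Y.\end{aligned}\tag{A.3}$$

In the coordinates $(X,Y,\tilde U,\tilde V,W'-MW)$, all eigenvalues of this form are at least $1/4$, except for the eigenvalue $-\tau+\varepsilon_0$ on $e_-$ in the fuse. So $A$ is nonsingular and has exactly one negative eigenvalue. Expanding (A.3) gives

$$2q(z)=\|z\|^2+2X^\top EX-2W'^\top MW-2U^\top F(X,Y)-2V^\top F'(X,Y)-2X^\top(B+C^\top)Y.\tag{A.4}$$

Thus $A$ has unit diagonal, and

$$A=A_0+O(\sqrt\tau),\qquad A_0=\begin{pmatrix}I&-M_0\\-M_0&I\end{pmatrix},$$

where $M_0$ is $M$ at $\tau=0$. The entries of $M_0$ lie in $[-0.1,0.91]$, and its absolute row sums are at most $1$. The matrix $A_0$ is positive semidefinite, and its kernel is spanned by a vector with entries of both signs. Hence $A_0$ is strictly copositive, and so is $A$ for small $\tau$. This proves the assertions on $A$.

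### A.3. Sweeps

Number the blocks $X,U,Y,V,X',U',Y',V'$ by $0,\dots,7$. A *sweep* consists of $m$ steps that relax every coordinate once, taking the blocks in this order. Write $z^k=z_{km}$, so that sweep $k$ leads from $z^{k-1}$ to $z^k$. Let $\bar h$ have entries $\beta^b$ in blocks $b\le3$ and $0$ elsewhere. Call $z^{k-1}$ *regular* if

$$\|\lambda^{-k}h(z^{k-1})-\bar h\|_\infty\le1/200.$$

**PROPOSITION A.1.** *If $z^{k-1}$ is regular, the next $m$ steps form a sweep. Each of them starts at a tame point with $\|h\|_\infty\le2\lambda^k$.*

*Proof.* Divide all residuals by $\lambda^k$. Compare the steps made so far with exact relaxations of the same coordinates for the matrix $A_0$, starting from the residual $\bar h$.

In the comparison process, completing block $b$ leaves residual $0$ there and produces residual $\beta^{b+4}$ in its partner block. While block $b$ is in progress, its unrelaxed coordinates have residual $\beta^b$, and all other residuals lie in $[-\beta^b/10,\beta^{b+1}]$.

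Since the absolute row sums of $M_0$ are at most $1$, the true residuals differ from these by at most $2/200+O(\sqrt\tau)+O(\delta)<1/80$. As $\beta^b-\beta^{b+1}>2/80$, the next step again relaxes an unrelaxed coordinate of block $b$. Induction on the steps proves the proposition, with $\Omega=2\sqrt m\,\|A^{-1}\|$. ∎

Cell $i$ of $X$ *fires* in sweep $k$ if its second coordinate is relaxed before its first. Let $\chi_i^k\in\{0,1\}$ indicate this. Write $s^k=X^k-X^{k-1}$ and $y^k=Y^k-Y^{k-1}$, and let $h^k$ be the $X$-part of $h(z^{k-1})$. Let $\mathcal L$ be the strictly lower triangular part of $A$.

The only couplings inside a block are the $\varepsilon_i$. So a sweep without errors satisfies

$$(I+\mathcal L)z^k+\mathcal L^\top z^{k-1}=\kappa^k,\qquad \kappa_i^k=\varepsilon_i\chi_i^k\,(-s_{i2}^k,\ s_{i1}^k)^\top,\tag{A.5}$$

where the *kick* $\kappa^k$ vanishes outside $X$. By (A.4), the rows of (A.5) outside $X$ and $Y$ give

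$$W'^k=MW^k,\qquad U^k=M^2U^{k-1}+F(X^k,Y^{k-1}),\qquad V^k=M^2V^{k-1}+F'(X^k,Y^k).$$

Substitute these into the rows for $X$ and $Y$. The terms with $C^\top$ and $B^\top$ cancel, leaving

$$(I+E)X^k+E^\top X^{k-1}=SX^{k-1}+By^{k-1}+\kappa^k,\qquad Y^k=SY^{k-1}+Cs^k.\tag{A.6}$$

This cancellation is the purpose of $U$ and $V$: although $A$ is symmetric, the couplings in the two directions between $X$ and $Y$ are independent. The same substitution gives $h^{k+1}=(S-I-E-E^\top)X^k+By^k$. Taking differences, we obtain

$$\begin{aligned}s^k&=(I-E)(h^k+\kappa^k),\\ y^k&=Sy^{k-1}+C(s^k-s^{k-1}),\\ h^{k+1}&=Rh^k+(R-I)\kappa^k+B(y^k-y^{k-1}).\end{aligned}\tag{A.7}$$

By (A.2), the sequences $(X^k,Y^k)=\lambda^k(s_*,y_*)/(1-\lambda^{-1})$ solve (A.6) without kicks. Extend them to a solution $\lambda^kz_*$ of (A.5) without kicks, choosing the increments of $U$ and $V$ to have $e_+$-parts $\beta\lambda^k$ and $\beta^3\lambda^k$.

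We define $z(n)$ through an artificial past. Put $z^k=\lambda^kz_*$ for $k<-3N_0$, and solve the linear equation in (A.5) up to $k=0$ with just three prescribed kicks:

1. $\varepsilon\lambda^ke_-$ at $k=-3N_0$, in some event neuron of parity $1$;
2. $\varepsilon e_-$ at $k=0$, in some event neuron $((0,r,\ell),1)$ with $\ell\equiv N_0\pmod P$;
3. $(\lambda\theta/\tau)e_-$ at $k=0$, in the fuse.

The first two kicks count as firings. The point obtained at $k=0$ is $z(n)$. It is rational and computable.

From now on $z^0$ is the actual starting point. For as long as the sweeps start at regular points, (A.5)–(A.7) hold with errors $O(\delta_n\lambda^{2k})$ for $k\ge0$, and exactly for $k<0$.

### A.4. Response to the kicks

Put $\varphi^k=\lambda^{-k}(h_{\rm fuse}^k)^-$. The symbol $\pm a$ stands for a quantity of modulus at most $a$.

**PROPOSITION A.2.** *Let $k\ge1$, and suppose that $z^0,\dots,z^{k-2}$ are regular.*

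(a) *If $|\varphi^k|\le1/400$, then $z^{k-1}$ is regular. If $|\varphi^k|>1/400$, then $q(z^{k-1})<0$.*

(b) *If $z^{k-1}$ is regular, no twin fires in sweep $k$. Neuron $i$ fires if $u_i^k>0$ and does not fire if $u_i^k<0$, for a number of the form*

$$\begin{aligned}u_i^k={}&-\vartheta_i+\sum_{j,i'}b_{ij}c_{ji'}\sum_{t\ge1}\bigl(K_j(t)\pm\eta\rho_j^t\bigr)\chi_{i'}^{k-t}\\&+\sum_{t\ge1}d_{i,t}^k\,\chi_i^{k-t}\ \pm\ \eta\bigl(\vartheta_i+\rho^{k+3N_0}\bigr).\end{aligned}\tag{A.8}$$

*Here $i'$ runs over the neurons, $d^k_{i,1},d^k_{i,2}\le0$, and $|d^k_{i,t}|\le\eta\sigma^t$ for $t\ge3$.*

*Proof.* By induction on $k$ we may assume that no twin has fired so far.

The $e_+$-parts of the increments in $U,Y,V$, and the $e_-$-part of the increment of the master, obey $a^k=\lambda a^{k-1}+O(\delta_n\lambda^{2k})$. They therefore equal their reference values up to factors $1+O(\delta_n)$. Let $\gamma_k$ be this factor for the $e_-$-part of the master, so that $\gamma_k-\gamma_{k-1}=O(\delta_n\lambda^k)$. Put

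$$\hat h^k=h^k-\gamma_{k-1}\lambda^kh_*,\qquad \hat s^k=s^k-\gamma_{k-1}\lambda^ks_*,\qquad \hat y^k=y^k-\gamma_k\lambda^ky_*.$$

These sequences vanish in the distant past and satisfy (A.7) with errors of the same order as before. The master no longer contributes to $B\hat y$.

A neuron and its twin receive the same input, so $\hat s_i-\hat s_{\bar\imath}$ does not depend on $\hat y$. The registers are driven only by these differences. The system is thus triangular. Let $R_0$ and $E_0$ be the blocks of $R$ and $E$ common to all neurons and twins, let $\zeta$ be the delay operator, and put $\Psi=(I-\zeta R_0)^{-1}$. Without the errors, the solution for registers $j$ and for neurons or twins $i$ is

$$\begin{aligned}\hat y_j^-&=\frac{\nu^3(1-\zeta)^2}{1-\mu_j\zeta}\sum_{i'}c_{ji'}\bigl[(I-E_0)\Psi\kappa_{i'}\bigr]^-,\\ \hat h_i&=\zeta\Psi\Bigl[(R_0-I)\kappa_i+\nu^3(1-\zeta)\sum_jb_{ij}\hat y_j^-e_-\Bigr].\end{aligned}\tag{A.9}$$

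The spectral radius of $R_0$ and the number $\lambda^2$ are smaller than $\lambda\sigma$. Each error passes through at most one register, and $\mu_j\le\lambda\rho$. So the errors add $O(\delta_n(\lambda\rho)^k)$ to (A.9).

By Proposition A.1 the kicks are $O(\varepsilon)\lambda^k$. Hence $\hat h_i^k$, $\hat s_i^k$, and $(\hat y_j^k)^-$ are $O(\varepsilon)\lambda^k$. Inserting this in (A.5) gives

$$\kappa_i^k=\varepsilon\lambda^k\chi_i^k\bigl(e_-+O(\varepsilon)\bigr).\tag{A.10}$$

*Part (b).* Define $u_i^k$ as the $e_-$-part of the residual of cell $i$ just before one of its coordinates is first relaxed in sweep $k$, divided by $\varepsilon\nu^6\lambda^k$. Its sign decides the firing. This residual differs from $h_i^k$ by $O(\delta_n\lambda^{2k})$, because distinct cells of $X$ are not coupled.

Give power series the submultiplicative norm $\sum_t\|\Phi_t\|(\lambda\sigma)^{-t}$. In this norm $\Psi=(I-\zeta S)^{-1}+O(\varepsilon)$, and $(I-\zeta S)^{-1}$ acts on $e_-$ as $(1-\nu^4\zeta)^{-1}$. This last series and $(1-\nu\zeta)^{-1}$ are both $1+O(\nu)$. Since $\sigma\le\rho_j$ and $K_j(t)/\rho_j^t$ is bounded, (A.9) and (A.10) give the first line of (A.8). For the cell's own kicks they give

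$$d_{i,t}^k=-(1-\nu^4)\nu^{4t-10}\lambda^{-t}+O(\varepsilon)\sigma^t,$$

which has the stated properties. The last term of (A.8) covers the errors and $\gamma_{k-1}-1$, by the choice of $\delta_n$. The same formula holds for a twin. Its threshold $\nu^{-6}$ outweighs all other terms, so it does not fire.

*Part (a).* In the fuse, $R=S+O(\varepsilon_0)$, the kicks are $O(\varepsilon_0)\lambda^k$, and the input is parallel to $e_-$. The earlier normalized residuals are bounded by regularity. So the $e_+$-part of $\lambda^{-k}\hat h^k_{\rm fuse}$ obeys a recursion with factor $1-\tau^3/\lambda$ and forcing $O(\varepsilon_0)$, and it is $O(\varepsilon_0)$. Consequently $\lambda^{-k}h^k$ equals $e_++O(\varepsilon)$ in every cell, apart from the term $\varphi^ke_-$ in the fuse.

For the other blocks, (A.5) gives, up to the errors,

$$h(z^{k-1})=-\mathcal L^\top(z^{k-1}-z^{k-2})-\kappa^{k-1}.\tag{A.11}$$

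So the residuals in $W'$ vanish up to the errors. Those in $U,Y,V$ equal $M^2$ times the last increments of these blocks, up to $O(\sqrt\tau)\lambda^k$. The $e_+$-parts of these increments were determined above, and their $e_-$-parts are $O(\sqrt\tau)\lambda^k$. Hence $\lambda^{-k}h(z^{k-1})=\bar h+O(\sqrt\tau)$, apart from $\varphi^ke_-$ in the fuse. This proves the first assertion.

By (A.11), $h=h(z^{k-1})$ has norm at most a constant times $\lambda^k$, where the constant depends only on $m$. Let $v$ be the vector which, in the coordinates of (A.3), is $e_-$ in the fuse and zero elsewhere. That change of coordinates and its inverse are bounded in terms of $m$, and $v^\top h=\lambda^k(2\varphi^k+O(\sqrt\tau))$. Thus, with a constant $C_m$ depending only on $m$,

$$2q(z^{k-1})=h^\top A^{-1}h\le C_m\lambda^{2k}-\frac{(v^\top h)^2}{2\tau}.$$

For $|\varphi^k|>1/400$ and small $\tau$, this is negative. ∎

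### A.5. The computation

Write $T=T(n)$. Put $t_0=-N_0$ and $t_{l+1}=t_l+N_l$ for $l\le T$, so that $t_1=0$. Let $k_l=3t_l$.

**PROPOSITION A.3.** *For as long as the sweeps start at regular points, the logic neurons fire at times $k\ge1$ exactly as follows.*

(a) *For $1\le l\le T$ and $t_l<t\le t_{l+1}$, the neuron $((l\bmod2,\ N_{l-1}\bmod P,\ \ell),\xi)$ fires in sweep $3t$. Here $\ell=t-t_l$ if $t-t_l\le2$; otherwise $\ell\ge3$ and $\ell\equiv t-t_l\pmod P$. The input $\xi$ equals $1$ exactly when $t=t_{l+1}$.*

(b) *If $T<\infty$, the neuron $(\textit{halt},0)$ fires in sweep $k_H=k_{T+1}+3$.*

*Proof.* We use induction on the sweep $k$. Consider first a logic neuron $(\mathsf s,\xi)$. In (A.8), the terms marked $\pm$ and its own terms with $t\ge3$ add up to less than $1/4$ in modulus. Its sensor contributes at most

$$\sum_t|K(t)|/K(1)=(1+1/\lambda)^3<16.$$

If $3\nmid k$, the logic relays contribute at most $100K(1)/K(3)<15$, and the neuron does not fire. If $3\mid k$, its own terms with $t\le2$ vanish. The logic relays then contribute $100$ if the neuron that fired in sweep $k-3$ leads to $\mathsf s$, and $0$ otherwise. So only the two neurons of the successor state can fire, and there are two relevant situations:

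- if that state listens to no sensor, or its sensor was silent in sweeps $k-4,\dots,k-1$, then exactly $(\mathsf s,0)$ fires;
- if, among these sweeps, the sensor fired only in sweep $k-1$, then exactly $(\mathsf s,1)$ fires.

Let $r=N_{l-1}\bmod P$. After sweep $k_l$ the automaton begins to listen in sweep $k_l+9$. It therefore suffices to show that sensor $(l\bmod2,r)$ is silent for $k_l+4\le k\le k_{l+1}-2$ and fires at $k=k_{l+1}-1$.

The event neuron firing at $k_l$ has parity $l-1$; this includes the two artificial firings. So the slow clock of our sensor was fed at $k_{l-1},k_{l-3},\dots$, and its fast clock at $k_l,k_{l-2},\dots$. As $N_l\ge Z$ and $\rho^Z\le\eta$, the older feeds contribute a fraction $O(\eta)$ of the latest one. The firings of the sensor up to time $k_l+3$ contribute $O(\eta)\sigma^{k-k_l}$, plus a nonpositive term that vanishes for $k\ge k_l+6$. Also $\rho^{k+3N_0}\le\rho^{k-k_{l-1}}$. Apart from that nonpositive term, (A.8) becomes

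$$u_i^k=(1+O(\eta))\,\omega_r\rho^{k-k_{l-1}}-(1+O(\eta))\,\rho_r^{k-k_l}.$$

Since $N_l=a_rN_{l-1}$, we have

$$\rho^{k_{l+1}-k_{l-1}}=\rho^{3N_l(1+1/a_r)}=\rho_r^{k_{l+1}-k_l}.$$

The ratio of the two terms of $u_i^k$ is therefore $(1+O(\eta))\,\omega_r(\rho_r/\rho)^{k_{l+1}-k}$. By (A.1), it is less than $1$ for $k\le k_{l+1}-2$ and greater than $1$ for $k=k_{l+1}-1$. Finally, $k_{l+1}-1\ge k_l+6$ because $N_l\ge3$. ∎

### A.6. Completion of the proof

At $k=0$ and without errors, all increments differ from their reference values by $O(\varepsilon)$. So (A.11) gives $z(n)=z_*+O(\varepsilon)$. The entries of $z_*$ are at most $-\beta^7/(\lambda^{-1}-1)+O(\sqrt\tau)<-1.3$. Hence $z(n)\le-e$.

It remains to follow the fuse. Let $j$ be the relay of $(\textit{halt},0)$, and put

$$\psi^k=\nu^3\lambda^{-k-1}(\hat y_j^k-\hat y_j^{k-1})^-.$$

In a sweep that starts at a regular point, the kick in the fuse is $-\varepsilon_0\lambda^k\chi^k\bigl(e_-+O(\varepsilon_0)+O(|\varphi^k|)\bigr)$, where $\chi^k=\chi^k_{\rm fuse}$. Since $(\Lambda-1)\theta=c_0/2$, equation (A.7) gives

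$$\varphi^{k+1}=\Lambda\varphi^k+c_0\bigl(\tfrac12-\chi^k\bigr)+\psi^k+O\bigl(\varepsilon_0^2+\varepsilon_0|\varphi^k|\bigr).\tag{A.12}$$

The artificial kick in the fuse was chosen so that $\varphi^1=O(\varepsilon_0^2)$. Unless $\varphi^k=O(\delta)$, we have $\chi^k=1$ exactly when $\varphi^k>0$. As $\Lambda<1.6$, it follows that

$$|\varphi^k|\le0.6\,c_0\quad\Longrightarrow\quad\bigl|\Lambda\varphi^k+c_0(\tfrac12-\chi^k)\bigr|\le0.5\,c_0+O(\delta).$$

By (A.9), $\psi^k=O(\delta)$ before $(\textit{halt},0)$ fires. Induction, together with Propositions A.2 and A.3, now shows that $|\varphi^k|\le0.6\,c_0$ and that $z^{k-1}$ is regular for all $k\le k_H$. Here $k_H=\infty$ if $T=\infty$. With Proposition A.1, this proves parts (a) and (b) of Theorem 3.1.

Let $T<\infty$, and suppose that $|\varphi^k|\le1/400$ for all $k$. Then all $z^k$ are regular, and $(\textit{halt},0)$ fires exactly once. Evaluating its response in (A.9) at $\zeta=1/(1+\tau)$ gives

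$$\sum_{t\ge0}\Lambda^{-t}\psi^{k_H+t}=\frac{\varepsilon\nu^6(1-\zeta)^3}{\lambda(1-\nu\zeta)}\Bigl(\frac1{1-\nu^4\zeta}+O(\varepsilon)\Bigr)+O(\delta)\ \ge\ \varepsilon\nu^6\tau^3.$$

On the other hand, a bounded solution of (A.12) satisfies

$$\varphi^{k_H}=-\sum_{t\ge0}\Lambda^{-t-1}\bigl(\psi^{k_H+t}+O(\varepsilon_0)\bigr).$$

For small $\varepsilon_0$, this contradicts $|\varphi^{k_H}|\le0.6\,c_0$.

So there is a first $k>k_H$ with $|\varphi^k|>1/400$. Put $L=(k-1)m$. All points before $z_L$ are tame by Proposition A.1, and $q(z_L)<0$ by Proposition A.2(a). Finally, $L\ge k_Hm>\max\{m,T\}$. This proves part (c). ∎
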